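\documentclass[11pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\opt{\mathsf{OPT}}
\def\ep{\epsilon}

\begin{document}
\title{Scheduling Multi-Phase Parallelizable Jobs without Knowing the Phase or the Speed-up Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online minimization of total flow time on $N$ servers is considered for jobs that alternate between elastic phases, with speed $k^{1/\alpha}$ on $k$ servers, and in-elastic phases, with speed $\min\{1,k^{1/\alpha}\}$, where $k$ may be fractional. The known LCFS based algorithm is tuned to $\alpha$, and with any fixed tuning its competitive ratio is exponential in $1/(\alpha-1)$. A single deterministic algorithm is given that sees only arrivals and departures, is not told $\alpha$, and has competitive ratio $O(\eta^{-4})$ for every $\alpha>1$. Here $\eta\ge 1-1/\alpha$, and $\eta\sim(\alpha-1)\ln\frac1{\alpha-1}$ as $\alpha\to1$. When $\alpha$ is known but phases and sizes are not, the optimal ratio, in the worst case over $N$, is shown to be $\Theta(\eta^{-2})$, even with randomization. For arbitrary non-decreasing sub-linear speed-up functions, the same algorithm is $(1+\delta)$-speed $O(\delta^{-4})$-competitive for all $0<\delta\le1$ simultaneously. This disproves, in its unrestricted form, Edmonds' conjecture that every deterministic non-clairvoyant scheduler has a suboptimal load threshold.
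\end{abstract}

\section{Introduction}
A parallel job typically passes through stages that benefit from many servers and stages that can use only one. The two-phase model \cite{berg,vaze} calls these stages elastic and in-elastic. In the version of Vaze \cite{vaze}, an elastic phase runs at speed $k^{1/\alpha}$ on $k$ servers, and $\alpha>1$ is called the speed-up exponent.

Vaze showed that the algorithm \textsc{Fractional-LCFS}, which is built around serving the most recent $\beta$ fraction of the outstanding jobs, has a competitive ratio for flow time that depends only on $\alpha$. The algorithm ignores job sizes, but it reads the current phase of each job, and its parameter $\beta$ is computed from $\alpha$. The analysis needs $\beta\to0$ as $\alpha\to1$. On the other hand, the simulations in \cite{vaze}, run at $\alpha=2$, favor $\beta=1$, which suggests that the tuning might be dispensable. This matters because $\alpha$ is a property of the workload, and a scheduler that cannot see the progress of its jobs has no direct way to measure it.

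In this paper we ask what it costs not to know $\alpha$. For \textsc{Fractional-LCFS} the cost is exponential in $1/(\alpha-1)$. Our main result is that a different algorithm pays only a polynomial cost, and does not need the phases either.

\subsection{Prior Work}
\subsubsection{Single Phase}
For purely elastic jobs of known size that are all present at time $0$, an optimal policy is known \cite{hesrpt}. With online arrivals, an LCFS rule tuned to $\alpha$ is constant competitive \cite{vazenair}. The case $\alpha=1$ is the single server problem. There, no non-clairvoyant algorithm is constant competitive \cite{mpt}, while shortest-elapsed-time-first is constant competitive at every speed $1+\delta$ without knowing $\delta$ \cite{kp}. The optimal deterministic ratio at unit speed was recently determined in \cite{bels}.

\subsubsection{Multiple Phases}
Edmonds \cite{dark} studied phases with arbitrary non-decreasing sub-linear speed-up functions. He showed that \textsf{EQUI}, which shares the servers equally, is constant competitive at any speed above $2$. He also showed that it needs no extra speed when all phases are strictly $\rho$ sub-linear, with a ratio exponential in $1/\rho$. Under the speed convention of Section~\ref{sec:model}, both of our phases have this property with $\rho=1-1/\alpha$. To our knowledge, this exponential bound is the best previous guarantee for an algorithm that is not told $\alpha$.

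Edmonds and Pruhs \cite{laps} introduced \textsf{LAPS}$_\beta$, which shares the servers equally among the $\lceil\beta n\rceil$ most recent of the $n$ outstanding jobs. With speed $1+\delta$ it is $O(\delta^{-2})$-competitive, provided that $\beta$ is tuned to $\delta$. The best general lower bound that we know of is $\Omega(1/\delta)$ \cite{dark}. Edmonds \cite{threshold} conjectured that tuning is unavoidable, i.e., that each deterministic non-clairvoyant algorithm fails to be constant competitive at some speed strictly above $1$. The argument proposed there concerns a restricted (``graceful'') class of algorithms.

\subsection{Our contributions}
We call an algorithm \emph{blind} if it observes only arrivals and departures. The bounds below use the quantity $\eta\ge1-1/\alpha$ defined in \eqref{eq:eta}.

We propose a deterministic blind algorithm, \textsc{Gated-LCFS}, that takes no parameter and is $O(\eta^{-4})$-competitive for every $\alpha>1$ (Theorem~\ref{thm:main}). In contrast, every fixed $\beta$ leaves \textsc{Fractional-LCFS} with an exponential ratio as $\alpha\to1$ (Proposition~\ref{prop:fixed}).

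We also show that polynomial growth is necessary. Even when $\alpha$ is known, the best ratio of a randomized blind algorithm is $\Theta(\eta^{-2})$ once $N\ge\eta^{-2}$ (Theorem~\ref{thm:known}). Thus, up to a constant and in the worst case over $N$, hiding $\alpha$ at most squares the optimal blind ratio.

Both proofs carry over to arbitrary speed-up functions with speed $1+\delta$ (Theorem~\ref{thm:aug}). \textsc{Gated-LCFS} is constant competitive at every speed above $1$, so Edmonds' conjecture is false for unrestricted algorithms. We make no claim about the graceful class. The lower bound becomes $\Omega(\delta^{-2})$ for large $N$, which shows that tuned \textsf{LAPS} is optimal up to a constant.

Several ingredients come from earlier work. Weighting service by arrival rank is due to \cite{laps}, and is also used in \cite{vazenair,vaze}. The single server algorithm of \cite{bels}, designed for a different purpose, also keeps a stack of groups whose top group is periodically moved down, and it uses doubling with the same initialization as ours. Proposition~\ref{prop:fixed} adapts the shrinking stream used against equal sharing in \cite{mpt,dark}. The nested time scales in our lower bound are in the spirit of \cite{lr}.

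\section{System Model}\label{sec:model}
There are $N$ unit speed servers, which can be divided arbitrarily. The input is a finite set of jobs. Job $j$ arrives at time $a_j$ and consists of a finite sequence of phases of positive size. A schedule gives job $j$ a \emph{share} $x_j(t)\ge0$, with $\sum_jx_j(t)\le1$. On $k=Nx_j(t)$ servers, the job runs at speed
\[
k^{1/\alpha}\ \text{ in an elastic phase},\qquad \min\{1,k^{1/\alpha}\}\ \text{ in an in-elastic phase}.
\]
Thus the power law applies to both phases when $k<1$, as in the definition and analysis of \textsc{Fractional-LCFS} \cite{vaze}. The convention matters: with in-elastic speed $\min\{1,k\}$, the case $N=1$ would contain the single server problem, and \cite{mpt} would rule out a constant ratio.

We call $\int x_j\,dt$ the \emph{service} received by job $j$. A job departs when its last phase is complete. The flow time is $F=\int n(t)\,dt$, where $n(t)$ is the number of outstanding jobs. Jobs are ordered by arrival, with ties broken in a fixed way. The \emph{rank} $r_j(t)$ of an outstanding job $j$ is the number of outstanding jobs up to and including $j$ in this order. We set $r_j(t)=0$ after $j$ departs, so $r_j$ is non-increasing from time $a_j$ on.

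\section{Metric}
Let $\opt$ be the optimal offline schedule, which knows $\alpha$ and the whole input. Under $\opt$, let job $j$ have share $x^o_j(t)$, departure time $c_j$, flow time $f_j=c_j-a_j$ and service $y_j=\int x_j^o\,dt\le f_j$. Let $F^o=\sum_jf_j$. The competitive ratio of an algorithm is the supremum of $F/F^o$ over all inputs. For a randomized algorithm, the input is fixed in advance and $F$ is replaced by its expectation. We write
\begin{equation}\label{eq:eta}
\ep=1-\frac1\alpha,\qquad \eta=1-(1-\ep)\ep^{\ep}.
\end{equation}
Then $\ep\le\eta<1$, and $\eta\sim\ep\ln(1/\ep)$ as $\alpha\to1$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Algorithm \textsc{Gated-LCFS}}\label{sec:algo}
The algorithm divides time into epochs, each with its own parameter $\beta$. It starts afresh whenever the system empties, so we describe one busy period, starting at time $0$.

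{\bf Rounds and epochs:} Round $0$ is a single epoch, of index $0$. In it, the jobs present at time $0$ share the servers equally until the next arrival or completion. Let $T_0$ be the flow time $\int n\,dt$ accumulated in this round, and put $T_e=2^eT_0$. Round $e\ge1$ consists of epochs of index $i=1,\dots,e$. The epoch of index $i$ uses the parameter
\[
\beta_i=2^{-10-i},
\]
and ends when the flow time accumulated in it reaches $2^{-i}T_e$.

{\bf Cuts and queues:} A \emph{cut} is a marker that separates the jobs that have already arrived from all later jobs. We use the same symbol for a cut and for the time at which it is placed. The counter $D(s)$ is the total service given to jobs before the cut $s$ since $s$ was placed.

In an epoch with parameter $\beta$, the algorithm keeps a stack of cuts $s_1,\dots,s_{q+1}$, oldest first. The epoch starts with $q=0$ and a newly placed cut $s_1$. Outstanding jobs before $s_1$ are called \emph{old}. For $1\le k\le q$, the outstanding jobs between $s_k$ and $s_{k+1}$ form the \emph{queue} $Q_k$. Those after $s_{q+1}$ form the \emph{gate} $Q_{q+1}$. With $b_k$ the current number of outstanding jobs before $s_k$, let
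\[
K_k=\lfloor\beta b_k\rfloor+1,\qquad D_k=D(s_k).
\]
There are three operations on the stack.
\begin{itemize}
\item \emph{Push:} place a new cut and increase $q$ by one. The gate becomes a queue.
\item \emph{Flush:} replace $s_{q+1}$ by a newly placed cut. The jobs of the gate join $Q_q$.
\item \emph{Pop:} delete $s_{q+1}$ and decrease $q$ by one. The top queue becomes the gate.
\end{itemize}

{\bf Scheduling and speed selection:} If $q\ge1$, the $K_q$ {\bf oldest} jobs of $Q_q$ each get share $1/K_q$. If $q=0$, the $K_1$ {\bf most recent} old jobs each get share $1/K_1$. After every arrival or departure, the stack is updated once, as follows.

Case I: $q\ge1$ and $|Q_q|<K_q$. Flush if the gate is non-empty, and pop otherwise.

Case II: Case I does not apply and $|Q_{q+1}|\ge K_{q+1}$.

\quad IIa: If $q\ge1$, $D_{q+1}\ge D_q/4$ and $|Q_q|\le15K_q$, flush.

\quad IIb: Otherwise, push.

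Simultaneous events are handled one at a time, after any change of epoch. A completed job is removed only when it belongs to the set selected for service, and it is then removed at once. Until then it is counted as outstanding, both by the algorithm and in its analysis, which can only overstate $F$. Lemma~\ref{lem:inv} shows that there are always enough jobs to select.

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\alpha>1$ and every $N$, the competitive ratio of \textsc{Gated-LCFS} is at most
\[
\frac{C}{\eta^4}\le C\left(\frac{\alpha}{\alpha-1}\right)^4 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. No fixed tuning of the earlier algorithms achieves a polynomial bound.

\begin{proposition}\label{prop:fixed}
For each fixed $0<\beta\le1$ there is a $c_\beta>0$ such that, for all $\alpha$ sufficiently close to $1$, \textsf{LAPS}$_\beta$ has competitive ratio at least $e^{c_\beta/(\alpha-1)}$ on purely elastic jobs. On such jobs, \textsf{LAPS}$_\beta$ coincides with \textsc{Fractional-LCFS}, and for $\beta=1$ with \textsf{EQUI}.
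\end{proposition}

The proof is in Appendix~\ref{app:fixed}.

\begin{remark}
The constant $C$ given by our proof is very large. Theorem~\ref{thm:main} improves the dependence on $\alpha$, and is not a numerical improvement at a value such as $\alpha=2$.
\end{remark}

{\it Discussion:} Epochs are measured in accumulated flow time, so an unsuitable $\beta$ cannot spend more than its budget. Every late round contains an epoch with $\beta\approx\eta$. If that epoch began with an empty system, exhausting its budget would prove that $\opt$ has a large flow time too. The difficulty is the backlog left by the other epochs. An LCFS rule with too large a $\beta$ shifts unfinished work to newer jobs while leaving the older ones incomplete, and the well tuned epoch may then spend its entire budget on this backlog.

The queues prevent this. The served jobs are always among roughly the most recent $19\beta n$, which is all that an LCFS analysis needs. Within that range they are served oldest first, so that delaying newer jobs produces departures. A queue is suspended in favor of the gate only if the gate has waited much less, or if the queue has grown long. In the first case the backlogs decrease geometrically up the stack. In the second case, $\opt$ must have paid for the jobs of that queue.

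\section{Known Speed-up Exponent}
We next give the algorithm $\alpha$, and hide only the phases and sizes.

\begin{theorem}\label{thm:known}
For every $\alpha>1$ and every $N$, \textsf{LAPS}$_{\eta/2}$ has competitive ratio at most $12/\eta^2$. If $N\ge\eta^{-2}$, every randomized blind algorithm has competitive ratio $\Omega(\eta^{-2})$, even if it knows $\alpha$ and every job is one elastic phase followed by one in-elastic phase.
\end{theorem}

The upper bound adapts the argument of \cite{laps}, and the new part is the lower bound. A blind algorithm that concentrates on few jobs wastes service on jobs that have just become in-elastic. To avoid this it must keep about $1/\eta$ jobs of the current size incomplete, and the input forces this on about $1/\eta$ nested time scales at once. The proof is in Appendix~\ref{app:known}.

\section{Arbitrary Speed-up Functions}\label{sec:aug}
Consider now the model of \cite{dark,laps}. Each phase has its own speed-up function $\Gamma$, positive for $k>0$, with $\Gamma(k)$ non-decreasing and $\Gamma(k)/k$ non-increasing. Share $x$ gives speed $\Gamma(Nx)$ under $\opt$. Under the algorithm it gives speed $(1+\delta)\Gamma(Nx)$ (faster servers) or $\Gamma((1+\delta)Nx)$ (more servers). We call either version the \emph{augmented model}, and in it we define $\eta=\delta/(1+\delta)$.

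\begin{theorem}\label{thm:aug}
In the augmented model, \textsc{Gated-LCFS} has competitive ratio $O(\delta^{-4})$ for every $0<\delta\le1$. If $N\ge4/\delta^2$, every randomized blind algorithm has competitive ratio $\Omega(\delta^{-2})$, even if it knows $\delta$ and the only speed-up functions are $k$ and $\min\{1,k\}$.
\end{theorem}

The two parts are proved together with Theorems~\ref{thm:main} and~\ref{thm:known}, respectively.

\section{Conclusions}
A scheduler for two-phase jobs needs neither the phases nor the speed-up exponent to have a competitive ratio polynomial in $1/(\alpha-1)$. In the worst case over $N$, the optimal blind ratio is $\Theta(\eta^{-2})$ when $\alpha$ is known. When $\alpha$ is unknown, our bounds are $\Omega(\eta^{-2})$ and $O(\eta^{-4})$, and closing this gap remains open.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We prove $F=O(F^o/\eta^4)$ in both the two-phase and the augmented model, which also gives the first part of Theorem~\ref{thm:aug}. It suffices to treat one busy period, with $F^o$ the sum of $f_j$ over its jobs. The speeds enter only through the first lemma.

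\begin{lemma}\label{lem:job}
For any schedule of the algorithm, any job $j$, and any $w\ge0$ and $M>0$,
\[
\int\min\{wx_j(t),M\}\,dt\le(1-\eta)wy_j+2Mf_j .
\]
\end{lemma}

\begin{lemma}\label{lem:window}
Let $X$ be a set of jobs that arrive in $[s,s']$. Suppose that during $[s,s']$ each of them has share at most $1/K$, and that together they receive service at least $s'-s-D$. Suppose also that, for a total time $\tau$ after $s'$, there are $K$ jobs of $X$ that each have share $1/K$. Then
\[
\frac34\tau\le D+\frac4K\sum_{j\in X}f_j .
\]
\end{lemma}

\begin{lemma}\label{lem:inv}
In an epoch with parameter $\beta$, after each update,
\[
K_k\le|Q_k|\le17K_k\ \text{ and }\ K_{k+1}\le2K_k\quad(1\le k\le q),\qquad |Q_{q+1}|<K_{q+1}.
\]
A queue $Q_k$ has exactly $K_k$ jobs when it is created, gains at most $2K_k$ jobs in a flush, and has fewer than $3K_k$ jobs after a Case I flush. The shares sum to $1$, and every served job satisfies
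\begin{equation}\label{eq:share}
n(t)x_j(t)\le2/\beta,\qquad r_j(t)\ge(1-19\beta)n(t)-19 .
\end{equation}
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:basic}. Lemma~\ref{lem:job} with $w=M=1$ gives $\int x_j\le3f_j$, so the busy period has length at most $3F^o$. In particular, there are finitely many epochs. Lemma~\ref{lem:window}, applied to round $0$ with $s=s'=D=0$, gives $T_0\le6F^o$. Since the shares sum to $1$, the jobs after a cut $s$ have received total service $t-s-D(s)$ by time $t$.

{\bf Potential function:} At the end of an epoch, put $\bar q=\max\{q,1\}$. Each outstanding job $j$ that arrived in the epoch receives a permanent \emph{anchor} $\sigma_j$, namely the last of the cuts $s_1,\dots,s_{\bar q}$ that precedes it. By Lemma~\ref{lem:inv}, at most $19K_k$ jobs receive the anchor $s_k$. The jobs of round $0$ are anchored at a cut placed at time $0$ before all jobs. For the analysis, the counters of anchors keep running in later epochs. At each epoch boundary, define
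\[
\Phi=\sum_{j\text{ outstanding}}D(\sigma_j).
\]
Thus $\Phi=0$ at the end of round $0$.

For a completed epoch after round $0$, let $\ell$ be its length and $B$ the flow time accumulated in it. Let $F^o_{\rm new}$ be the sum of $f_j$ over the jobs that arrive in it, and let
\[
U=\int_{\text{epoch}}b_1(t)\,\mathbf 1\{q(t)=0\}\,dt\le B .
\]
The quantity $U$ measures what the epoch spends on old jobs. The next two lemmas bound $\Phi$ and $U$ in terms of each other.

\begin{lemma}\label{lem:phi}
Over an epoch with parameter $\beta$, the potential increases by at most
\[
\min\{20B,\ 39\beta U+38\ell+418F^o_{\rm new}\}.
\]
\end{lemma}

\begin{lemma}\label{lem:U}
Fix $\mu>0$, let $M=38\cdot2^{10}\mu$, and call an epoch of index $i\ge0$ \emph{narrow} if $2^i>\mu$. Consider an epoch that starts with potential $\Phi$, and let $Z$ be the flow time accumulated in narrow epochs up to its end. Then
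\[
U\le4\Phi+76Z+16MF^o .
\]
\end{lemma}

\begin{lemma}\label{lem:tuned}
An epoch with parameter $\beta\le\eta/38$ satisfies $\eta B/2\le U+9F^o/\beta$.
\end{lemma}

The proofs are in Appendices~\ref{app:phi}, \ref{app:U} and \ref{app:tuned}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $G_e=\sqrt{T_eF^o}$. The flow time up to the end of round $e$ is at most $2T_e$, and the part of it in narrow epochs is at most $\sum_{e'\le e}2T_{e'}/\mu\le4T_e/\mu$. Choosing $\mu=\sqrt{T_e/F^o}$ in Lemma~\ref{lem:U}, every epoch of a completed round $e\ge1$ satisfies
\begin{equation}\label{eq:U}
U\le4\Phi+C_1G_e ,
\end{equation}
where $C_1,C_2,\dots$ denote absolute constants.

Let $h_e$ be the largest value of $\Phi$ at the epoch boundaries of a completed round $e$, including its start and end, with $h_0=0$. We claim that $h_e=O(G_e)$.

Case i) $T_e\le F^o$. The first bound of Lemma~\ref{lem:phi} gives $h_e\le40T_e\le40G_e$.

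Case ii) $T_e>F^o$ and $e\ge1$, so that $F^o\le G_e$. Over the epochs of the round, $\sum\beta_i\le2^{-10}$, $\sum\ell\le3F^o$ and $\sum F^o_{\rm new}\le F^o$. The second bound of Lemma~\ref{lem:phi} and \eqref{eq:U} give
\[
h_e\le h_{e-1}+\frac{39}{1024}(4h_e+C_1G_e)+532G_e\le h_{e-1}+\frac{h_e}5+C_2G_e .
\]
Since $G_e=\sqrt2\,G_{e-1}$,
\[
\frac{h_e}{G_e}\le\frac5{4\sqrt2}\cdot\frac{h_{e-1}}{G_{e-1}}+\frac54C_2 .
\]
As $5/(4\sqrt2)<1$, the claim follows by induction. By \eqref{eq:U}, every epoch of a completed round $e\ge1$ has $U\le C_3G_e$.

Now let $e$ be the last completed round, so that $F\le4T_e$. Let $i\ge1$ be the least index with $\beta_i\le\eta/38$. Then $2^i\le2/\eta$. If $e<i$, then $F\le2^{i+1}T_0\le24F^o/\eta$. Otherwise, round $e$ contains an epoch of index $i$, for which $B=2^{-i}T_e\ge\eta T_e/2$. Lemma~\ref{lem:tuned} gives
\[
\frac{\eta^2}4T_e\le C_3\sqrt{T_eF^o}+\frac{9\cdot2^{11}}{\eta}F^o .
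\]
One of the two terms on the right is at least half of the left side. In either case $T_e=O(F^o/\eta^4)$.
\end{proof}

\section{}\label{app:basic}
\begin{proof}[Proof of Lemma \ref{lem:job}]
Assume $w>0$ and put $\xi=M/w$. We must show that $\int\min\{x_j,\xi\}\le(1-\eta)y_j+2\xi f_j$.

\emph{Two-phase model.} The time for which $j$ is in-elastic with $Nx_j\ge1$ is at most its total in-elastic size, which is at most $f_j$. These times contribute at most $\xi f_j$. At all other times, $j$ runs at speed $(Nx_j)^{1-\ep}$, and $\min\{x_j,\xi\}\le\xi^\ep x_j^{1-\ep}$. The total size of $j$ is at most $\int(Nx^o_j)^{1-\ep}$. Hence the other times contribute at most
\[
\int_{a_j}^{c_j}\xi^\ep(x_j^o)^{1-\ep}dt
=\ep^\ep\int_{a_j}^{c_j}(\xi/\ep)^\ep(x_j^o)^{1-\ep}dt
\stackrel{(a)}\le\ep^\ep\big(\xi f_j+(1-\ep)y_j\big)\le\xi f_j+(1-\eta)y_j,
\]
where $(a)$ is the weighted AM-GM inequality.

\emph{Augmented model.} Parametrize $j$ by the amount $z$ of work completed. Suppose that the algorithm processes the point $z$ with share $x$ and speed $v$, and $\opt$ with share $x^o$ and speed $v^o=\Gamma(Nx^o)$. In both versions of the model, $v\ge\Gamma((1+\delta)Nx)$. If $(1+\delta)x\ge x^o$, then $v\ge v^o$. Otherwise, sub-linearity gives $x/v\le x^o/((1+\delta)v^o)$. In both cases,
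\[
\frac{\min\{x,\xi\}}v\le\frac{(1-\eta)x^o+\xi}{v^o}.
\]
Integrating over $z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Count the service given to $X$ during $[s,s']$ and during the stated later times. The total is at least $s'-s-D+\tau$, and all of it is given at shares of at most $1/K$. A job with $c_j\le s'+\tau/4$ accounts for at most $y_j+2f_j/K$ by Lemma~\ref{lem:job}, and the $y_j$ of these jobs sum to at most $s'-s+\tau/4$. Any other job has $f_j\ge s'-a_j+\tau/4$, and accounts for at most $(s'-a_j+\tau)/K\le4f_j/K$. Comparing the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
Note that $19\beta\le1$. If $|Q_k|\le17K_k$, then $K_{k+1}\le\lfloor\beta b_k+K_k\rfloor+1=2K_k$.

We use induction over events. An arrival adds one job to the gate. A departure removes one job from $Q_q$, or an old job if $q=0$, and lowers $K_{q+1}$ by at most one. Neither event changes $K_1,\dots,K_q$ or the lower queues. Just before the update we therefore have $|Q_{q+1}|\le K_{q+1}$, which is at most $2K_q$ if $q\ge1$.

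In Case I, $|Q_q|=K_q-1$. A flush brings this size into $[K_q,3K_q)$, and a pop leaves a gate that is below its threshold. In Case IIa, the new size is at most $17K_q$. In Case IIb, the new queue has exactly $K_{q+1}$ jobs. This proves the assertions about sizes.

If $q=0$ and $b_1=0$, then $K_1=1$, so the gate and the system are empty. If $b_1\ge1$, then $K_1\le b_1$. Hence the selection rule is well defined and the shares sum to $1$.

Let $K=K_{\bar q}$ be the number of served jobs, where $\bar q=\max\{q,1\}$. Then $n\le b_{\bar q}+19K\le2K/\beta$. A served job has rank greater than $b_q\ge n-19K$ if $q\ge1$, and greater than $b_1-K\ge n-2K$ if $q=0$. Since $K\le\beta n+1$, \eqref{eq:share} follows.
\end{proof}

\section{}\label{app:phi}
\begin{proof}[Proof of Lemma \ref{lem:phi}]
For an old job $j$, the counter $D(\sigma_j)$ grows only when a job older than $j$ is served. Then $q=0$, and $j$ is one of the $K_1-1\le\beta b_1$ served jobs other than the oldest. Departures only remove non-negative terms from $\Phi$. Hence old jobs add at most $\beta U$, and the total increase is at most
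\begin{equation}\label{eq:inc}
\beta U+19S,\qquad S=\sum_{k=1}^{\bar q}K_kD_k,
\end{equation}
where $S$ is evaluated at the end of the epoch. During the life of a cut its index is fixed, and the corresponding $b_k$ and $K_k$ do not increase.

The counter $D_k$ grows only when $s_k$ is the top cut, so at most one counter in $S$ grows at any time. At such a time $n\ge b_k\ge K_k$. Hence $S\le B$, which gives the first bound.

For the second bound, note that $K_1D_1\le\beta U+\ell$. We claim that for $1\le k<q$,
\begin{equation}\label{eq:rec}
K_{k+1}D_{k+1}\le\tfrac12K_kD_k+11F^o_k ,
\end{equation}
where $F^o_k$ is the sum of $f_j$ over all jobs that arrived between $s_k$ and $s_{k+1}$. Summing \eqref{eq:rec} gives $S\le2(\beta U+\ell)+22F^o_{\rm new}$, and \eqref{eq:inc} then proves the lemma.

To prove \eqref{eq:rec}, consider the last push that made $Q_{k+1}$ a queue. No job before $s_{k+1}$ is served or removed in the rest of the epoch, so $K_k,D_k,K_{k+1},D_{k+1}$ already have their final values. If $D_{k+1}<D_k/4$, then \eqref{eq:rec} follows from $K_{k+1}\le2K_k$.

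Otherwise, $|Q_k|>15K_k$ at this push. The values $K_k$ and $D_k$ have been constant since $Q_k$ last became a queue. By the size bounds of Lemma~\ref{lem:inv}, there have been at least six flushes into $Q_k$ since then, and the last six were all of Case IIa. Let $s'$ be the cut removed by the earliest of these six. Let $\tau$ be the time for which $Q_k$ was served between the placement of $s'$ and the push.

Each of the six removed cuts had a counter of at least $D_k/4$. These six cuts and the final $s_{k+1}$ have disjoint lifetimes, and their counters measure service to $Q_k$. Hence
\[
\tau\ge\tfrac32D_k+D_{k+1}.
\]
Let $X$ be the set of jobs that arrived between $s_k$ and $s'$. At the push, at most $12K_k$ jobs of $Q_k$ lie after $s'$, so more than $K_k$ jobs of $X$ are still outstanding. Since $Q_k$ is served oldest first, only jobs of $X$ were served during the time $\tau$, each with share $1/K_k$.

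During $[s_k,s']$, the set $X$ received service $s'-s_k-D_k$. Its jobs were served only in queues of index at least $k$, and so at shares of at most $1/K_k$. Lemma~\ref{lem:window} now gives
\[
\tfrac98D_k+\tfrac34D_{k+1}\le D_k+4F^o_k/K_k .
\]
Thus $K_{k+1}D_{k+1}\le2K_kD_{k+1}\le\frac{32}3F^o_k$, which proves \eqref{eq:rec}.
\end{proof}

\section{}\label{app:U}
\begin{proof}[Proof of Lemma \ref{lem:U}]
If the epoch is itself narrow, then $U\le B\le Z$, so assume that it is not. Let $t_0$ be its start and $A$ the set of jobs outstanding at $t_0$. In this proof, $j$ ranges over all jobs that arrived in earlier epochs, including departed ones. Define
\[
w_j=\big|\{j'\in A:\ \sigma_{j'}\text{ precedes }j\}\big|,\qquad Y=\sum_{j'\in A}(t_0-\sigma_{j'}).
\]
Exchanging the order of summation gives
\begin{equation}\label{eq:past}
\sum_jw_j\int_0^{t_0}x_j\,dt=Y-\Phi,\qquad \sum_jw_j\int_0^{t_0}x^o_j\,dt\le Y .
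\end{equation}

\emph{Service before $t_0$.} We claim that $w_j\le19n(t)$ whenever $j$ is served at a time $t<t_0$. Let $E$ be the epoch containing $t$. Every job counted in $w_j$ arrived in the same epoch as $j$ or in an earlier one. If $j$ arrived before $E$, or if $E$ is round $0$, all these jobs are outstanding at $t$, and the claim holds. Otherwise, let $s_k$ be the last of the final cuts $s_1,\dots,s_{\bar q}$ of $E$ that precedes $j$. Each counted job lies before $s_k$ or has anchor $s_k$. With values taken at the end of $E$, this gives $w_j\le b_k+19K_k\le2b_k+19$, while $n(t)\ge b_k+1$. The claim follows.

By \eqref{eq:share}, and since $nx_j=1$ in round $0$, we get $w_jx_j\le M$ in every earlier epoch that is not narrow. In narrow epochs, $\sum_jw_jx_j\le19n$. Hence $P_j=\int_0^{t_0}\min\{w_jx_j,M\}\,dt$ satisfies
\begin{equation}\label{eq:P}
\sum_jP_j\ge Y-\Phi-19Z .
\end{equation}

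\emph{Service after $t_0$.} Let $v(t)$ be the time spent with $q=0$ in $[t_0,t]$. Let $\nu(v)$ be the number of old jobs when this clock reads $v$, and set $\nu=0$ beyond the last reading of the epoch. Then $\nu$ is non-increasing and $\int_0^\infty\nu(v)\,dv=U$. Put
\[
U_j=\int_{\text{epoch}}\tfrac12\nu(v(t))\,x_j(t)\,dt,\qquad\text{so that}\quad\sum_jU_j=U/2 .
\]
Whenever an old job $j$ is served, $w_j\ge r_j\ge b_1-K_1+1\ge\nu/2$. Moreover, the integrand of $U_j$ is at most $M$ by \eqref{eq:share}. We claim that
\begin{equation}\label{eq:jobU}
P_j+U_j\le w_j\int_0^{t_0}x_j^o\,dt+\frac12\int_{t_0}^\infty\nu\big(2(t-t_0)\big)x_j^o\,dt+4Mf_j .
\end{equation}

Case I: $c_j\le t_0$. Here $P_j+U_j\le\int\min\{w_jx_j,M\}\,dt$, and Lemma~\ref{lem:job} gives \eqref{eq:jobU}.

Case II: $c_j=t_0+\Delta$ with $\Delta>0$. Then $P_j\le M(t_0-a_j)$, and the part of $U_j$ with $v(t)\le2\Delta$ is at most $2M\Delta$. Together these are at most $2Mf_j$. Put $w=\min\{w_j,\nu(2\Delta)/2\}$. The rest of $U_j$ is at most $\int\min\{wx_j,M\}\,dt\le wy_j+2Mf_j$. Since $w\le w_j$, and $w\le\nu(2(t-t_0))/2$ for $t_0\le t\le c_j$, the term $wy_j$ is at most the sum of the first two terms on the right of \eqref{eq:jobU}.

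Summing \eqref{eq:jobU} over $j$, and using \eqref{eq:past}, \eqref{eq:P} and $\sum_jx_j^o\le1$, we get
\[
Y-\Phi-19Z+U/2\le Y+U/4+4MF^o ,
\]
which is the stated bound.
\end{proof}

\section{}\label{app:tuned}
\begin{proof}[Proof of Lemma \ref{lem:tuned}]
In any schedule, if $r_jx_j\le M$ on $[a_j,t_1]$, then
\begin{equation}\label{eq:rank}
\int_{a_j}^{t_1}r_jx_j\,dt\le(1-\eta)\int_{a_j}^{t_1}n\,x_j^o\,dt+3Mf_j .
\end{equation}
Indeed, the part of the left side before $c_j$ is at most $Mf_j$. If $c_j<t_1$, bound the rest by Lemma~\ref{lem:job} with $w=r_j(c_j)$, and note that $w\le n(t)$ on $[a_j,c_j]$.

By \eqref{eq:share}, the integral of $\sum_jr_jx_j$ over the epoch is at least $(1-19\beta)B-19\ell$. Old jobs contribute at most $U$ to it. To the other jobs, apply \eqref{eq:rank} with $M=2/\beta$ and $t_1$ the end of the epoch. This gives
\[
(1-19\beta)B-19\ell\le U+(1-\eta)B+6F^o/\beta .
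\]
The lemma follows from $19\beta\le\eta/2$ and $19\ell\le57F^o\le3F^o/\beta$.
\end{proof}

\section{}\label{app:fixed}
\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Scale the sizes so that share $x$ gives speed $x^{1-\ep}$. By strict convexity,
\[
\kappa=\frac{1-(1-\beta)^{3/2}}{3\beta/2}<1 .
\]
Fix an integer $m$ with $\kappa'=\kappa+1/(\beta m)<1$. Let $L$ be the largest integer with $L^\ep\kappa'<1$, and take $\ep$ small enough that $L\ge m$.

Jobs $1,\dots,m-1$ have size $3$ and arrive at time $0$. For $m\le i\le L$, job $i$ has size $i^{-3/2}$ and arrives at the start of an interval $I_i$ of length $i^{-3/2}$. The intervals are consecutive, begin at time $0$, and have total length less than $3$. Running job $i$ in $I_i$, and the large jobs afterwards, shows that $F^o\le3+3m^2$.

Until the first departure, \textsf{LAPS}$_\beta$ has $k$ outstanding jobs during $I_k$. It serves job $i\ge m$ there only if $i\le k<i/(1-\beta)$, where the upper limit is infinite for $\beta=1$, and then at speed at most $L^\ep/(\beta k)$. The work done on job $i$ is thus at most
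\[
\frac{L^\ep}\beta\Big(i^{-5/2}+\int_i^{i/(1-\beta)}z^{-5/2}dz\Big)\le L^\ep\kappa'\,i^{-3/2}<i^{-3/2}.
\]
The large jobs cannot finish before time $3$, so no job departs before the end of $I_L$. Hence $F\ge\sum_{k=m}^Lk^{-1/2}\ge2(\sqrt L-\sqrt m)$. Since $L\ge(1/\kappa')^{1/\ep}-1$, and $m$ and $\kappa'$ depend only on $\beta$, the result follows.
\end{proof}

\section{Proof of Theorem \ref{thm:known}}\label{app:known}
Under \textsf{LAPS}$_\beta$, every served job has $r_j\ge(1-\beta)n$ and $r_jx_j\le1/\beta$. Summing \eqref{eq:rank} over all jobs gives $(1-\beta)F\le(1-\eta)F+3F^o/\beta$. For $\beta=\eta/2$, this is $F\le12F^o/\eta^2$.

We prove the lower bound in both models, which also gives the second part of Theorem~\ref{thm:aug}. In the augmented model, elastic and in-elastic refer to $\Gamma(k)=k$ and $\Gamma(k)=\min\{1,k\}$. Every competitive ratio is bounded below by a positive constant, so we may assume that $\eta$ is small. Put
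\[
\lambda=16\eta,\qquad H=\lfloor1/(6000\lambda)\rfloor\ge6,\qquad R=\lceil\lambda^{-5}\rceil .
\]
Measure elastic work in units such that share $1-4\eta$ gives $\opt$ speed $1$. Then the elastic speed $g(x)$ of the algorithm at share $x$ satisfies
\begin{equation}\label{eq:g}
g(x)\le(1+\lambda)x+\lambda^4 .
\end{equation}
In the augmented model this holds because $g(x)=x/((1-\eta)(1-4\eta))$. In the two-phase model, $g(x)=z^{1-\ep}$ with $z=x/(1-4\eta)$. If $z\le\ep^8$, then $g(x)\le\ep^4\le\lambda^4$. Otherwise, $g(x)\le\ep^{-8\ep}z\le(1-\eta)^{-8}z\le(1+\lambda)x$.

{\bf Input:} A \emph{block} of height $k$ is a time interval of length $R^k$, divided into $H$ slots of length $3h$, where $h=R^k/(3H)$. At the start of each slot, two jobs arrive, with elastic sizes $(1+u)h$ and $(2-u)h$. Here $u$ is uniform on $[0,1]$, independently for each slot. Each job ends with an in-elastic phase of size $2h$, called its \emph{tail}. A tail takes the algorithm time at least $h$.

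A \emph{period} of height $1$ is a block of height $1$. A period of height $k\ge2$ is a block of height $k$ followed by $R$ periods of height $k-1$, and so has length $kR^k$. The input consists of $R$ consecutive periods of height $H$. Its length is $T=HR^{H+1}$, and the blocks of each height have total length $T/H$.

An offline schedule can do the elastic work of each slot within that slot, one job at a time, using share $1-4\eta$. It gives every tail its own server. At most two tails of each height are present at once, and $4\eta N\ge2H$, so this is feasible. Each job has flow time at most $5h$, and hence $F^o\le4T$ for every outcome.

For a block $B$, let $L_B$ be the elastic work of its jobs that the algorithm has left at the end of $B$. Let $W_B$ be the sum, over these jobs, of $\int g(x_j)\,dt$ taken over the times in $B$ at which $j$ is in its tail.

\begin{lemma}\label{lem:block}
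For every blind algorithm and every block $B$ of height $k$, $\ \mathbb E[W_B+L_B/H]\ge R^k/(144H)$.
\end{lemma}

\begin{proof}
It suffices to show that each of the $H$ pairs of jobs contributes at least $h/(48H)$. Take $h$ as the unit of time and of work. Condition on all the randomness, including that of the algorithm, except the value $u$ of this pair.

Consider the hypothetical run in which the two jobs do not depart during $B$, and let $V_1(t),V_2(t)$ be the integrals of $g(x_j)$ for the two jobs in that run. These functions do not depend on $u$. Let $t(u)$ be the first time at which $V_1=1+u$ or $V_2=2-u$. Since the algorithm is blind, within $B$ the actual run agrees with the hypothetical one until time $t(u)+1$.

Case I: With probability $p\ge1/2$, the time $t(u)$ is not reached in $B$. With $V_1,V_2$ evaluated at the end of $B$, all such $u$ lie in $(V_1-1,\,2-V_2)$. For each of them, the remaining elastic work is $3-V_1-V_2\ge p$. The expected remaining work is therefore at least $1/4$, which suffices.

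Case II: Otherwise, split $B$ into $3H$ unit intervals. Classify the values $u$ for which $t(u)$ is reached, by the interval that contains $t(u)$ and by the job that reaches its threshold first. There are at most $6H$ classes, of total measure at least $1/2$. Consider a class of measure $p$ whose interval ends at $t'$. The job in question is in its tail during $[t(u),t']$, and contributes $V_1(t')-1-u$ or $V_2(t')-2+u$ to $W_B$. This affine function of $u$ has slope $\pm1$ and is non-negative on the class, so its integral over the class is at least $p^2/2$. By the Cauchy--Schwarz inequality, the sum over the classes is at least $(1/2)^2/(12H)=1/(48H)$.
\end{proof}

{\bf Combining the heights:} Define a price $\pi(t)$, equal to $\pi_k=2-k/H$ during blocks of height $k$ and to $0$ after $T$. Let $V=\sum_j\int\pi(t)g(x_j(t))\,dt$, with each integral taken over the life of the job. By \eqref{eq:g},
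\begin{equation}\label{eq:V}
V\le\int\pi\,dt+2\lambda T+2\lambda^4F .
\end{equation}
For a block $B$ of height $k$, let $L'_B\le L_B$ be the elastic work of its jobs that is left at the end of the period beginning with $B$. Let $E_B$ be the elastic work of its jobs that is done in blocks of greater height or after $T$.

The jobs of $B$ have total elastic work $R^k$. All of it except $E_B$ is done at a price of at least $\pi_k$. The amount $L_B-L'_B$ is done in lower blocks, at a price of at least $\pi_k+1/H$. Since $1\le\pi_k\le2$, these jobs contribute at least
\[
\pi_kR^k+W_B+(L_B-L_B')/H-2E_B
\]
to $V$. The terms $\pi_kR^k$ sum to $\int\pi\,dt$, so \eqref{eq:V} gives
\begin{equation}\label{eq:sum}
\sum_B\Big(W_B+\frac{L_B-L'_B}H\Big)\le2\lambda T+2\lambda^4F+2\sum_BE_B .
\end{equation}

To bound $\sum_BE_B$, first consider the initial $\lambda$ fraction of every block, together with $[T,T+\lambda T]$. These times have measure $2\lambda T$, so by \eqref{eq:g} at most $4\lambda T+\lambda^4F$ elastic work is done in them. A job of height $k$ that contributes to $E_B$ at any other time has flow time at least $\lambda R^{k+1}$. Its elastic size is at most $R^k$, and hence at most $\lambda^4$ times its flow time. Therefore $\sum_BE_B\le4\lambda T+2\lambda^4F$.

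The terms on the left of \eqref{eq:sum} are non-negative, so we may keep only the blocks of height $k>H/2$. These have total length at least $T/2$. A job of such a block that outlives its period has flow time at least $(k-1)R^k\ge HR^k/3$, and elastic size at most $2R^k/(3H)$. Hence the $L'_B$ of these blocks sum to at most $2F/H^2$. Taking expectations and using Lemma~\ref{lem:block},
\[
\frac T{288H}\le10\lambda T+\Big(\frac2{H^3}+6\lambda^4\Big)\mathbb E[F]\le\frac T{600H}+\frac{3\,\mathbb E[F]}{H^3}.
\]
Thus $\mathbb E[F]\ge H^2T/1800$, and some fixed input attains this bound in expectation over the randomness of the algorithm. Since $F^o\le4T$, the competitive ratio is at least $H^2/7200=\Omega(\eta^{-2})$. \qed

\end{document}
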